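# An elementary proof of exactness and variance bounds for portkey Barker's MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portkey two-coin algorithms of Vats, Gonçalves, Łatuszyński and Roberts make accept-reject decisions without evaluating the target density. Their main result is that the resulting Markov chains are exact, with asymptotic variances within explicit bounds of that of Barker's algorithm. We give a short, self-contained proof of the whole result, with the same constants, on a general state space. One linear equation gives the acceptance probability and both pointwise bounds on it. The chains have nonnegative autocovariances, which reduces the variance bounds to the Cauchy–Schwarz inequality for two finite sums. The flipped algorithm is shown to be a special case of the unflipped one. We use neither Peskun's ordering, nor the spectral theorem, nor the inverse of any operator.

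## 1 Introduction

An accept-reject Markov chain Monte Carlo (MCMC) algorithm for a density $\pi$ is specified by a proposal density $q(x,y)$ and an acceptance probability. For a proposed move from $x$ to $y$, write

$$a=\pi(x)q(x,y),\qquad b=\pi(y)q(y,x).$$

The rule of Barker (1965) accepts with probability $\alpha_{\rm B}=b/(a+b)$. Gonçalves et al. (2017) showed that this decision can be made by tossing coins, even when $a$ and $b$ cannot be computed. Their two-coin algorithm may need very many tosses. Vats et al. (2022) therefore let it give up at a random time, and called this the *portkey* method. It leads to acceptance probabilities of the form

$$\alpha(x,y)=\frac{b}{a+b+d(x,y)},\qquad 0\le d(x,y)<\infty. \tag{1}$$

The main result of Vats et al. (2022) is spread over six theorems, which we number as in the arXiv version. The rule (1) is reversible exactly when $d$ is symmetric (their Theorem 1). The portkey algorithm and a flipped variant each realise such a rule (their Theorems 2 and 5). The acceptance probabilities and asymptotic variances of both are bounded above and below in terms of Barker's (their Theorems 3, 4 and 6). We prove all six.

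Most of the work lies in the variance bounds, for which the original proof relies on two cited results. One is the ordering of Peskun (1973), extended to general state spaces by Tierney (1998). The other is the variance formula for lazy chains of Łatuszyński and Roberts (2013), which is derived from the spectral representation of Kipnis and Varadhan (1986). Zanella (2020) and Roy (2024) give orderings that combine the two.

The shortest earlier route to such orderings that we know is that of Caracciolo et al. (1990), as presented by Andrieu and Vihola (2016, Section 4). For a Markov operator $P$, it applies a variational formula to the resolvent $(I-\lambda P)^{-1}$. It then needs spectral theory to identify the limit as $\lambda\uparrow1$ with the asymptotic variance. The recent simplified treatments of Neal and Rosenthal (2025), for finite spaces, and Salmon and Rosenthal (2026), for general ones, also use spectral decompositions.

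Our point is that the family (1) needs none of this. Completing a square shows that every autocovariance is nonnegative. The asymptotic variance is then a series of nonnegative terms, and two such series can be compared through their partial sums.

The separate ingredients have precedents. Symmetric multiples of Barker's rule go back to Hastings (1970). The one-loop analysis of a race between coins is standard; see Dughmi et al. (2017) and Huber (2017) for such races. Barker's step is a Gibbs update on the pair $\{x,y\}$, and the positivity of such updates is familiar from Liu et al. (1994) and Rudolf and Ullrich (2013). Our Cauchy–Schwarz step is a finite-sum counterpart of the variational argument of Caracciolo et al. (1990). No result from these papers is assumed below.

## 2 Barker's rule and the two coins

Densities are taken with respect to a $\sigma$-finite measure $dx$ on an arbitrary measurable space, and all functions are measurable. We ignore pairs with $a+b=0$, which a stationary chain proposes with probability zero. Suppose that

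$$a=c_xp_x,\qquad b=c_yp_y,\qquad c_x,c_y\ge0,\quad p_x,p_y\in[0,1]. \tag{2}$$

Each factor may depend on both points: $c_x=c(x,y)$ and $c_y=c(y,x)$ for some function $c$, and similarly for $p_x$ and $p_y$.

A loop of the two-coin algorithm selects $x$ or $y$, with probabilities proportional to $c_x$ and $c_y$. It then tosses a coin whose probability of heads is $p_x$ or $p_y$, respectively. On heads the selected point becomes the next state, and on tails the loop is repeated. In one loop,

$$\Pr(\text{heads})=s:=\frac{a+b}{c_x+c_y},\qquad \Pr(y\text{ selected and heads})=\frac{b}{c_x+c_y}=s\,\alpha_{\rm B}. \tag{3}$$

Note that $s$ is positive and is a weighted average of $p_x$ and $p_y$.

## 3 The portkey method

Let $P$ be the Markov kernel with proposal $q$ and acceptance probability (1). In stationarity, accepted moves from $x$ to $y$ have density

$$w(x,y)=a\,\alpha(x,y)=\frac{ab}{a+b+d(x,y)}. \tag{4}$$

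This vanishes outside the symmetric set $D=\{(x,y):ab>0\}$, so only the values of $d$ on $D$ affect the stationary chain.

**Theorem 1.** *The kernel $P$ is $\pi$-reversible if and only if $d(x,y)=d(y,x)$ almost everywhere on $D$.*

*Proof.* If $r(x)$ is the rejection probability at $x$, then
$$\pi(dx)P(x,dy)=w(x,y)\,dx\,dy+r(x)\pi(dx)\delta_x(dy).$$
The last measure is symmetric, so reversibility means that $w$ is symmetric almost everywhere. In (4), both $ab$ and $a+b$ are symmetric. Hence, at each point of $D$, we have $w(x,y)=w(y,x)$ exactly when $d(x,y)=d(y,x)$. ∎

Fix $0<\beta\le1$. Algorithm 1 is the portkey algorithm of Vats et al. (2022). All its draws use fresh randomness, and $\beta=1$ gives the two-coin algorithm.

> **Algorithm 1** Portkey two-coin algorithm
>
> 1. With probability $1-\beta$, output 0 and stop.
> 2. Select $y$ with probability $c_y/(c_x+c_y)$, and otherwise select $x$.
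> 3. Toss the coin of the selected point. On tails, return to Step 1.
> 4. Output 1 if $y$ was selected, and 0 if $x$ was.

**Theorem 2.** *Algorithm 1 stops almost surely. Its probability $\alpha_{(\beta)}$ of output 1 satisfies*

$$\alpha_{\rm B}=\kappa(s)\,\alpha_{(\beta)},\qquad\text{where}\quad \kappa(s)=1+\frac{1-\beta}{\beta s}. \tag{5}$$

*Equivalently, $\alpha_{(\beta)}$ is (1) with $d=\frac{1-\beta}{\beta}(c_x+c_y)$.*

*Proof.* By (3), a loop outputs 1 with probability $\beta s\alpha_{\rm B}$ and starts afresh with probability $\beta(1-s)<1$. So the number of loops is geometric, and

$$\alpha_{(\beta)}=\beta s\,\alpha_{\rm B}+\beta(1-s)\,\alpha_{(\beta)}.$$

This rearranges to (5). The last claim follows from $(a+b)/s=c_x+c_y$. ∎

Since $c_x+c_y$ is symmetric, the portkey kernel $P_{(\beta)}$ is $\pi$-reversible. So is Barker's kernel $P_{\rm B}$, for which $d=0$.

We turn to variances. Let $P$ be any kernel from (1) with symmetric $d$, and let $X_0,X_1,\dots$ be its stationary chain. For $g\in L^2(\pi)$, put

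$$\bar g_n=\frac1n\sum_{i<n}g(X_i),\qquad \operatorname{var}(g,P)=\lim_{n\to\infty}n\operatorname{Var}(\bar g_n).$$

Adding a constant to $g$ changes no variance, so we assume throughout that $g$ has mean zero.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. The pair $(X_0,X_1)$ is exchangeable, so $\langle f,Ph\rangle=\langle Pf,h\rangle$ for $f,h\in L^2(\pi)$. Expanding $\frac12\mathrm E[\{f(X_0)-f(X_1)\}\{h(X_0)-h(X_1)\}]$ gives the usual expression for the Dirichlet form,

$$\mathcal E(f,h):=\langle f,h-Ph\rangle=\frac12\iint\{f(x)-f(y)\}\{h(x)-h(y)\}\,w(x,y)\,dx\,dy. \tag{6}$$

**Theorem 3.** *The autocovariances $\gamma_k=\langle g,P^kg\rangle$ are nonnegative. Consequently $\operatorname{var}(g,P)$ exists in $[0,\infty]$, and*

$$\operatorname{var}(g,P)+\operatorname{Var}_\pi(g)=2S,\qquad\text{where}\quad S=\sum_{k\ge0}\gamma_k. \tag{7}$$

*Proof.* Since $w\le ab/(a+b)$, completing the square gives

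$$w(x,y)\{f(x)-f(y)\}^2\le af(x)^2+bf(y)^2-\frac{\{af(x)+bf(y)\}^2}{a+b}.$$

Each of the first two terms on the right integrates to $\langle f,f\rangle$. Hence $\mathcal E(f,f)\le\langle f,f\rangle$, that is, $\langle f,Pf\rangle\ge0$. Taking $f=P^jg$ gives $\gamma_{2j}=\langle f,f\rangle\ge0$ and $\gamma_{2j+1}=\langle f,Pf\rangle\ge0$. Therefore

$$n\operatorname{Var}(\bar g_n)+\gamma_0=2\sum_{0\le k<n}\Big(1-\frac kn\Big)\gamma_k$$

increases to $2S$, by monotone convergence. ∎

The next theorem takes the place of both Peskun's ordering and the formula for lazy chains.

**Theorem 4.** *Let $\alpha_1,\alpha_2$ be of the form (1) with symmetric $d_1,d_2$, and let $P_1,P_2$ be their kernels. If $\alpha_1\le K\alpha_2$ on $D$ for a constant $K>0$, then*

$$\operatorname{var}(g,P_2)\le K\operatorname{var}(g,P_1)+(K-1)\operatorname{Var}_\pi(g).$$

*Proof.* Subscripts on $S$ and $\mathcal E$ indicate the kernel. By (7) we must show that $S_2\le KS_1$, and we may assume $S_1<\infty$. Put

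$$v=\sum_{0\le k<m}P_1^kg,\qquad u=\sum_{0\le k<n}P_2^kg.$$

Telescoping gives $v-P_1v=g-P_1^mg$. Since $\langle v,P_1^mg\rangle$ is a sum of autocovariances, it is nonnegative, and so $\mathcal E_1(v,v)\le\langle v,g\rangle\le S_1$. In the same way, $\mathcal E_2(u,u)\le\langle u,g\rangle$. By (6) and the hypothesis, $\mathcal E_1(u,u)\le K\mathcal E_2(u,u)$. The Cauchy–Schwarz inequality for the integral (6) now gives

$$\langle u,g-P_1^mg\rangle^2=\mathcal E_1(u,v)^2\le\mathcal E_1(u,u)\,\mathcal E_1(v,v)\le K\langle u,g\rangle S_1.$$

Let $m\to\infty$ with $n$ fixed. Then $\|P_1^mg\|^2=\langle g,P_1^{2m}g\rangle\to0$, because these are terms of the convergent series $S_1$. Thus $\langle u,g\rangle^2\le K\langle u,g\rangle S_1$, and so $\langle u,g\rangle\le KS_1$. As $\langle u,g\rangle$ is the $n$th partial sum of $S_2$, we conclude that $S_2\le KS_1$. ∎

Both bounds for the portkey method can now be read off from (5).

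**Theorem 5.** *For $0<\beta\le1$, we have $\alpha_{(\beta)}\le\beta\alpha_{\rm B}$ and*

$$\operatorname{var}(g,P_{\rm B})\le\beta\operatorname{var}(g,P_{(\beta)})+(\beta-1)\operatorname{Var}_\pi(g).$$

*At any pair with $p_x,p_y\ge\delta>0$, we also have $\alpha_{\rm B}\le\big(1+\frac{1-\beta}{\delta\beta}\big)\alpha_{(\beta)}$. If one $\delta$ serves for all pairs in $D$, then*

$$\operatorname{var}(g,P_{(\beta)})\le\Big(1+\frac{1-\beta}{\delta\beta}\Big)\operatorname{var}(g,P_{\rm B})+\frac{1-\beta}{\delta\beta}\operatorname{Var}_\pi(g).$$

*Proof.* The function $\kappa$ is nonincreasing. So $s\le1$ gives $\kappa(s)\ge1/\beta$, and $p_x,p_y\ge\delta$ gives $s\ge\delta$ and $\kappa(s)\le\kappa(\delta)$. By (5), these are the two pointwise bounds. Apply Theorem 4 with $(P_1,P_2,K)=(P_{(\beta)},P_{\rm B},\beta)$, and then with $(P_{\rm B},P_{(\beta)},\kappa(\delta))$. ∎

## 4 The flipped algorithm as a special case

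The flipped algorithm of Vats et al. (2022) is defined on $D$ from factorisations of the reciprocals,

$$a^{-1}=\tilde c_x\tilde p_x,\qquad b^{-1}=\tilde c_y\tilde p_y,$$

with the same conventions as in (2). Moves with $b=0$ are rejected. The algorithm begins with Step 1 of Algorithm 1. Then, with probability $\tilde c_x/(\tilde c_x+\tilde c_y)$, it tosses a $\tilde p_x$-coin and outputs 1 on heads. Otherwise it tosses a $\tilde p_y$-coin and outputs 0 on heads. On tails it starts again. Let $\alpha_{f,(\beta)}$ be its probability of output 1, and $P_{f,(\beta)}$ the resulting kernel.

**Theorem 6.** *The probability $\alpha_{f,(\beta)}$ is (1) with*

$$d=\frac{1-\beta}{\beta}\cdot\frac{\tilde c_x+\tilde c_y}{\tilde c_x\tilde p_x\,\tilde c_y\tilde p_y},$$

*and $P_{f,(\beta)}$ is $\pi$-reversible. Theorem 5 holds with $\alpha_{f,(\beta)},P_{f,(\beta)},\tilde p_x,\tilde p_y$ in place of $\alpha_{(\beta)},P_{(\beta)},p_x,p_y$.*

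*Proof.* On $D$, set

$$(c_x,p_x)=(ab\,\tilde c_y,\ \tilde p_y),\qquad(c_y,p_y)=(ab\,\tilde c_x,\ \tilde p_x).$$

Then (2) holds, and $c_y/(c_x+c_y)=\tilde c_x/(\tilde c_x+\tilde c_y)$. With these inputs, Algorithm 1 is the flipped algorithm, step for step. Since $c_x+c_y=ab(\tilde c_x+\tilde c_y)$, the claims follow from Theorems 1, 2 and 5. ∎

The factor $ab$ is unknown in practice. This is harmless, because it cancels in Step 2.

## 5 Example

Let $\pi$ be uniform on $\{-1,1\}$, let the proposal from $x$ always be $-x$, and take $g(x)=x$. A constant acceptance probability $\alpha$ gives $\gamma_k=(1-2\alpha)^k$. Barker's rule has $\alpha=1/2$, and any larger value makes $\gamma_1$ negative. So Theorem 3 depends on staying at or below Barker's rule. In particular it fails for Metropolis–Hastings, which here has $\alpha=1$.

Now take $p_x=p_y=s$ and $c_x=c_y=1/(2s)$. By (5) and (7),

$$\operatorname{var}(g,P_{\rm B})=\operatorname{Var}_\pi(g)=1,\qquad \operatorname{var}(g,P_{(\beta)})=2\kappa(s)-1.$$

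The first variance bound of Theorem 5 tends to an equality as $s\uparrow1$, and the second as $s\downarrow\delta$. Thus neither of the constants $\beta$ and $\kappa(\delta)$ can be improved.

## 6 Discussion

The original proofs of reversibility and of the output probability were already short, and there the saving is modest. A linear equation replaces a geometric series, and the same equation replaces the separate calculations for the two pointwise bounds. The flipped algorithm needs no analysis of its own.

The substantial saving is in the variance bounds. Theorems 3 and 4 replace the spectral representation, the resolvent limit, Peskun's ordering and the lazy-chain formula by a completed square and one use of the Cauchy–Schwarz inequality. They prove that the asymptotic variance exists, allow it to be infinite, and need no irreducibility or aperiodicity. They do not prove Peskun's theorem for arbitrary reversible kernels, whose autocovariances may change sign. That case never arises in the family (1).
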